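\documentclass[final]{siamltex}
\usepackage{amsmath, amssymb, amsfonts}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{An irrational devil's staircase in the semidefinite relaxation
of strictly correlated electrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the 2-marginal semidefinite relaxation of the strictly correlated
electron functional on the infinite chain at every filling. One explicit pair
correlation function is optimal for a whole class of repulsions, which includes
the Coulomb interaction and both one-dimensional models on which the relaxation
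was first tested. The derivative of the relaxed exchange-correlation energy per
electron is a complete devil's staircase. Its steps, however, are not at the
rational fillings $p/q$. They are at $\vartheta(K_{q/p})/q$, where
$\vartheta(K_{q/p})$ is the Lov\'asz number of a circular complete graph, and this
number is irrational unless $p=1$. For example, the relaxed Kohn-Sham model has a
charge gap at filling $1/\sqrt5$. We also find all fillings at which the
relaxation is exact, and we prove that the 3-marginal relaxation is strictly
tighter at every other filling.
\end{abstract}

\section{Introduction}

The strictly correlated electron (SCE) functional assigns to a density the least
interaction energy that is compatible with it. For $L$ lattice sites with
occupations $\brho\in[0,1]^L$, it is the multi-marginal optimal transport cost
\begin{equation}\label{eq:sce}
E_{\rm sce}[\brho]=\min\Big\{\sum_{i\ne j}v_{ij}\,\mathbb{E}[s_is_j]\ :\
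s\in\{0,1\}^L\text{ random},\ \mathbb{E}[s]=\brho\Big\}.
\end{equation}
Khoo, Lin, Lindsey and Ying \cite{KLLY} relaxed \eqref{eq:sce} to a semidefinite
program (SDP) in the 2-marginals, and to a tighter one that also involves the
3-marginals. They found small errors in the energy, and they suggested that the
relaxed functional could be treated as a model in its own right.

A basic prediction of a model of strong correlation is the set of fillings at
which it is an insulator, that is, at which the derivative of the energy jumps.
For \eqref{eq:sce} on a chain with a summable, strictly convex repulsion, the
answer is classical. There is a jump at every rational filling and nowhere else,
and the jumps form a complete devil's staircase \cite{BB,Hubbard,PU}. In this
paper we ask what the relaxation does to this staircase.

\vspace{1mm}\noindent\textbf{Contribution:}

We answer the question by solving the 2-marginal SDP on the infinite chain. By
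particle-hole symmetry it is enough to consider fillings $\rho\le1/2$. For each
$\beta\in(0,1/2)$ we construct a feasible point whose filling is
\begin{equation}\label{eq:Aintro}
A(\beta)=\Bigg[\sum_{k\in\ZZ}\ \prod_{n\ge1}
\Big(1-\frac{k^2}{\lfloor n/\beta\rfloor^2}\Big)
\Big(1-\frac{k^2}{(\lfloor n/\beta\rfloor+1)^2}\Big)\Bigg]^{-1}.
\end{equation}
The map $A$ is an increasing homeomorphism of $(0,1/2)$. We prove that this point
is optimal for all interactions in a class that contains the Coulomb interaction
and the two chain models of \cite{KLLY} (Theorem~\ref{thm:opt}).

For an interaction of range $R\le\infty$, the derivative of the relaxed
exchange-correlation energy per electron increases only by jumps. These occur
exactly at the fillings $A(p/q)$ with $p/q\ge1/(R+1)$
(Theorem~\ref{thm:stair}). One has $A(1/q)=1/q$, while $A(p/q)$ is irrational for
every other reduced fraction. For instance,
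\[
A(3/8)=\frac{2+\sqrt2}{8},\qquad A(2/5)=\frac1{\sqrt5},\qquad
A(3/7)=\frac{\cos(\pi/7)}{1+\cos(\pi/7)}.
\]
The staircase is already present for $R=2$, where the unrelaxed energy is
piecewise linear, and its jumps persist in the Kohn-Sham energy
(Corollary~\ref{cor:ks}).

Finally, the 2-marginal SDP is exact in the thermodynamic limit if and only if
$1/\rho$ is an integer or $\rho\le1/(R+1)$. At every other filling, the
3-marginal SDP improves on it by an extensive amount (Theorem~\ref{thm:exact}).

\vspace{1mm}\noindent\textbf{Related work:}

The relaxations of \cite{KLLY} build on a first-quantized one of Khoo and Ying
\cite{KY}. Spurious solutions are known for the related reduced density matrix
relaxations. For example, Nakata \cite{Nakata} exhibits solutions with a sharp but
noninteger particle number.

On the infinite chain, the 2-marginal SDP is a lattice version of the linear
programming bound for energy. Cohn and Kumar \cite{CK} proved that this bound is
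sharp for equally spaced points on the line, for all completely monotone
functions of squared distance. This covers the fillings $1/q$ for such
interactions. Our dual solution adapts their method of interpolating the
potential and expanding in positive definite partial products. Double nodes are
replaced by pairs of adjacent integers, as in the work of Cohn and Zhao on codes
\cite{CZ}. At the remaining fillings above $1/(R+1)$ the bound is not sharp, so
there is no true ground state from which the nodes could be read off.

The function $A$ is known from two other problems. It is the constant in
Tur\'an's extremal problem for periodic positive definite functions, which was
solved in \cite{GM,Ivanov,IGR}. The facts that $A(1/q)=1/q$ and that
$A(\beta)>\beta$ otherwise are due to Stechkin and Popov, respectively (see
\cite{GM}). Also, $qA(p/q)$ is the Lov\'asz number \cite{Lovasz} of the circular
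complete graph $K_{q/p}$, which was computed and shown to depend strictly
monotonically on $p/q$, after division by $q$, by Bachoc, P\^echer and Thi\'ery
\cite{BPT}. Its behavior near rational parameters is studied in \cite{Recent}.
Our feasible points at rational $\beta$ are the extremizers of \cite{BPT,IGR}. We
include proofs of the properties of $A$ that we use. What is new, to our
knowledge, is that these extremizers minimize energy universally, together with
the resulting staircase and the classification of exact fillings.

\vspace{1mm}\noindent\textbf{Organization:}
Section~\ref{sec:chain} reduces the SDP to a translation-invariant problem, which
is solved in Section~\ref{sec:solve}. Section~\ref{sec:stair} locates the
derivative discontinuities. Section~\ref{sec:three} compares the solution with the
3-marginal SDP and with \eqref{eq:sce}. Section~\ref{sec:ks} treats the Kohn-Sham
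energy and an example, and Section~\ref{sec:conc} concludes.

\section{The relaxed functional on a chain}\label{sec:chain}

Let $g_{ij}$ be the weight that the 2-marginal of sites $i,j$ gives to
$s_i=s_j=1$, and let $g_{ii}=\rho_i$. The $2L\times2L$ matrix of 2-marginals used
in \cite{KLLY} equals
\[
M=\mu\mu^\top+(g-\brho\brho^\top)\otimes\begin{bmatrix}1&-1\\-1&1\end{bmatrix},
\]
where $\mu$ stacks the 1-marginals. Adding a suitable multiple of the all-ones
vector to a test vector removes the first term and does not affect the second.
Hence the 2-marginal SDP is
\begin{equation}\label{eq:sdp}
\begin{split}
E^{\rm sdp}_{\rm sce}[\brho]=\ \text{minimize}\quad&\sum_{i\ne j}v_{ij}g_{ij}\\
\text{subject to}\quad&g-\brho\brho^\top\succeq0,\qquad g_{ii}=\rho_i,\\
&\max(0,\rho_i+\rho_j-1)\le g_{ij}\le\min(\rho_i,\rho_j).
\end{split}
\end{equation}
The 3-marginal SDP also requires the 2-marginals of any three sites to come from
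a joint law. In particular it implies
\begin{equation}\label{eq:tri}
g_{ij}+g_{il}\le\rho_i+g_{jl}.
\end{equation}

We take $v_{ij}=v(i-j)$ and $\brho=\rho\mathbf 1$, and we study the
exchange-correlation energy per electron,
\begin{equation}\label{eq:eps}
\ve(\rho)=\lim_{L\to\infty}\frac1{\rho L}
\Big(E^{\rm sdp}_{\rm sce}[\rho\mathbf 1]-\rho^2\sum_{i\ne j}v_{ij}\Big).
\end{equation}
Define $\ve^{(3)}$ and $\ve^{\rm sce}$ in the same way from the 3-marginal SDP and
from \eqref{eq:sce}, so that $\ve\le\ve^{(3)}\le\ve^{\rm sce}$. The limits exist by
subadditivity, since feasible points on two chains can be joined independently.
The constraints on $g-\brho\brho^\top$ are unchanged under
$\brho\mapsto\mathbf 1-\brho$. Thus $\rho\,\ve(\rho)$ is symmetric about $1/2$, and
the same holds for the other two energies.

Throughout, $\ee(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, $\|\theta\|$ is the distance
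from $\theta$ to $\ZZ$, and $\hat f(\theta)=\sum_{k\in\ZZ}f(k)\ee(k\theta)$.

\subsection{Admissible interactions}
For $m\ge1$ let
\[
b_m(k)=4^{-m}\binom{2m}{m+k},\qquad\text{so that}\qquad
\hat b_m(\theta)=\cos^{2m}\pi\theta .
\]
We call $v$ \emph{admissible} if
\begin{equation}\label{eq:adm}
v(k)=\sum_{m\ge1}\lambda_mb_m(k)\quad(k\ne0),\qquad
\lambda_m\ge0,\qquad 0<v(1)<\infty .
\end{equation}
Its range is $R=\sup\{m:\lambda_m>0\}$. Since $b_m(0)\le2b_m(1)$, we have
$\sum_m\lambda_mb_m(0)<\infty$. Except in Remark~\ref{rem:paley}, $v$ is always
assumed to be admissible.

The two chain models of \cite{KLLY} are admissible, because their values
$(v(1),v(2),\dots)$ are proportional to
\[
(20,1)=(4,1)+16\,(1,0),\qquad (100,10,1)=(15,6,1)+4\,(4,1,0)+69\,(1,0,0).
\]
Gaussians are admissible by the Jacobi triple product,
\[
\sum_{k\in\ZZ}t^{k^2}\ee(k\theta)=\prod_{n\ge1}(1-t^{2n})
\big[(1-t^{2n-1})^2+4t^{2n-1}\cos^2\pi\theta\big],\qquad0<t<1 .
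\]
By Bernstein's theorem, so is every nonzero completely monotone function of $k^2$
that vanishes at infinity. This includes $|k|^{-s}$ for all $s>0$.

\subsection{Reduction to a translation-invariant problem}
For $0<\rho<1$, let $\cH(\rho)$ be the set of even functions $h:\ZZ\to[0,\infty)$
such that $h(0)=1$ and $h-\rho$ is positive definite. The last condition means
that
\[
h(k)=\rho+\int_{\RR/\ZZ}\ee(k\theta)\,d\sigma(\theta)
\]
for a positive measure $\sigma$ of mass $1-\rho$, called the spectral measure of
$h$. It follows that $h\le1$, and that the mean value of $h$ over $\ZZ$ is
$\rho+\sigma(\{0\})$. The set $\cH(\rho)$ is compact under pointwise convergence.
Put
\[
\cE_m(h)=\sum_{k\ne0}b_m(k)\,(h(k)-\rho),\qquad
\ve_m(\rho)=\min_{h\in\cH(\rho)}\cE_m(h).
\]
The constraints are jointly convex in $(\rho,h)$, so $\ve_m$ is convex. We also
have
\begin{equation}\label{eq:spec}
\cE_m(h)=\int\hat b_m\,d\sigma-(1-\rho)\,b_m(0).
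\end{equation}
Together with the choice $h(k)=\rho$ for $k\ne0$, this gives
$-b_m(0)\le\ve_m\le0$. Hence $\sum_m\lambda_m\ve_m$ converges uniformly.

\begin{lemma}\label{lem:red}
Let $\rho\le1/2$. Suppose that $h\in\cH(\rho)$ minimizes every $\cE_m$ and that its
spectral measure vanishes near $0$. Then $g_{ij}=\rho\,h(i-j)$ is feasible for
\eqref{eq:sdp} and attains the limit \eqref{eq:eps}, and
\[
\ve(\rho)=\sum_m\lambda_m\ve_m(\rho)=2\sum_{k\ge1}v(k)\,(h(k)-\rho).
\]
\end{lemma}
\begin{proof}
Given any feasible $g$ on $L$ sites, set
\begin{equation}\label{eq:avg}
h_g(k)=\rho+\frac1{\rho L}\sum_{i-j=k}(g_{ij}-\rho^2).
\end{equation}
Then $h_g(0)=1$ and $h_g\ge0$. The Fourier transform of $h_g-\rho$ is a positive
multiple of the quadratic form of $g-\brho\brho^\top$ at a plane wave, so
$h_g\in\cH(\rho)$. The exchange-correlation energy of $g$ per electron is
$\sum_m\lambda_m\cE_m(h_g)$, which is at least $\sum_m\lambda_m\ve_m(\rho)$.

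Conversely, $g_{ij}=\rho\,h(i-j)$ is feasible because $0\le h\le1$ and
$\rho\le1/2$. Its exchange-correlation energy per electron is
\[
\sum_m\lambda_m\sum_{k\ne0}(1-|k|/L)_+\,b_m(k)\,(h(k)-\rho).
\]
The partial sums of $h-\rho$ are bounded, since $\sigma$ vanishes near $0$. By
summation by parts, the inner sum is $O(b_m(1))$, uniformly in $m$ and $L$.
Dominated convergence gives the limit $\sum_m\lambda_m\cE_m(h)$. The same argument
with a sharp cutoff in $k$ gives the last formula.
\end{proof}

\section{Solution of the relaxation}\label{sec:solve}

\subsection{Primal solution}
For $0<\beta<1/2$ let
\[
S_\beta=\{k\in\ZZ:\|k\beta\|<\beta\}.
\]
These are the distances that occur in the most uniform arrangement of electrons
at filling $\beta$. We call $h\in\cH(\rho)$ a \emph{$\beta$-pseudocrystal} of
filling $\rho$ if
\begin{equation}\label{eq:pc}
h(k)=0\ \text{ for }k\notin S_\beta,\qquad
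\sigma(\{\theta:\|\theta\|<\beta\})=0 .
\end{equation}

Let $\cB_\beta$ be the cone of even summable functions $f:\ZZ\to\RR$ such that
$\hat f\ge0$ and $\hat f(\theta)=0$ for $\|\theta\|\ge\beta$. For $f\in\cB_\beta$ and
$h\in\cH(\rho)$,
\begin{equation}\label{eq:quad}
\sum_kf(k)h(k)=\rho\hat f(0)+\int\hat f\,d\sigma\ \ge\ \rho\hat f(0),
\end{equation}
with equality whenever the second condition in \eqref{eq:pc} holds. Take the
Fej\'er kernel, for which $\hat f(\theta)=\beta^{-1}(1-\|\theta\|/\beta)_+$. It
shows that a $\beta$-pseudocrystal satisfies
\begin{equation}\label{eq:fejer}
\frac\rho\beta=1+\sum_{k\ne0}
\Big(\frac{\sin\pi\beta k}{\pi\beta k}\Big)^2h(k)\ \ge\ 1 .
\end{equation}
Moreover $0=h(1)\ge\rho-(1-\rho)$. Thus $\beta\le\rho\le1/2$.

We need two sets of interpolation nodes,
\[
X^-_\beta=\bigcup_{n\ge1}\{\lfloor n/\beta\rfloor,\ \lfloor n/\beta\rfloor+1\},\qquad
X^+_\beta=\bigcup_{n\ge1}\{\lceil n/\beta\rceil-1,\ \lceil n/\beta\rceil\}.
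\]
Both have density $2\beta$ and contain the positive elements of $S_\beta$. They
coincide for irrational $\beta$. Both $X^+_{\beta'}$ and $X^-_{\beta'}$ converge,
element by element, to $X^-_\beta$ as $\beta'\uparrow\beta$, and to $X^+_\beta$ as
$\beta'\downarrow\beta$.

Call an infinite set of integers $X=\{x_1<x_2<\cdots\}$ \emph{paired} if $x_1\ge2$,
if $x_{2n}=x_{2n-1}+1$ for all $n$, and if $X$ omits infinitely many positive
integers. The sets $X_\beta^\pm$ are paired because $1/\beta>2$. For a paired set
define
\[
T_j(x)=\prod_{i>j}\Big(1-\frac{x^2}{x_i^2}\Big),\qquad j\ge0 .
\]
A positive integer outside $X$ has an even number of nodes below it, so
\begin{equation}\label{eq:T0}
T_0(k)>0\qquad\text{for all integers }k\ge0\text{ outside }X .
\end{equation}

We begin with rational $\beta$. The positivity argument in the next lemma is that
of \cite[Lemma 3.6]{BPT}.

\begin{lemma}\label{lem:rat}
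Let $\beta=p/q<1/2$ be a reduced fraction, let $x_i$ be the elements of
$X^-_\beta$, and put
\[
\Pi(x)=\prod_{i=1}^{p-1}\Big(1-\frac{\sin^2(\pi x/q)}{\sin^2(\pi x_i/q)}\Big).
\]
Then $\Pi(x)$ is a combination of the functions $\ee(nx/q)$, $|n|<p$, with positive
coefficients, and $\Pi\ge0$ on $\ZZ$. The formulas
\begin{equation}\label{eq:hrat}
h(k)=\rho\sum_{l\bmod q}\Pi(l)\,\ee(kl\beta),\qquad
\frac1\rho=\sum_{l\bmod q}\Pi(l)
\end{equation}
define a $\beta$-pseudocrystal that is strictly positive on $S_\beta$.
\end{lemma}
\begin{proof}
The elements of $S_\beta$ in $(0,q)$ are $x_1,\dots,x_{2p-2}$. They are symmetric
about $q/2$, and $q/2\notin S_\beta$. Hence $x_1,\dots,x_{p-1}$ are those below
$q/2$. It follows that $\Pi$ vanishes on $S_\beta\setminus q\ZZ$, and that
$\Pi\ge0$ on $\ZZ$ for the same reason as in \eqref{eq:T0}.

Let $\zeta=\ee(1/q)$, and let $\omega$ be the $q$-th root of unity with
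$\omega^p=\zeta$. The numbers $\zeta^{\pm x_i}$ with $i<p$ are the numbers
$\omega^j$ with $0<|j|<p$. Therefore, if
\begin{equation}\label{eq:P}
P(z)=\prod_{0<|j|<p}(1-\omega^jz)=\sum_{|n|<p}G_nz^{n+p-1},
\end{equation}
then $G_n=G_{-n}$ and $\Pi(x)=P(1)^{-1}\sum_nG_n\ee(nx/q)$.

The polynomial $D(z)=(1-z)P(z)=\sum_nd_nz^n$ satisfies
$(1-\omega^{1-p}z)D(\omega z)=(1-\omega^pz)D(z)$. For $1\le n<p$ write
$\omega^n=\zeta^r$ with $0\le r<q$. Comparing coefficients gives
\[
d_n=\frac{\omega^{n-p}-\omega^p}{\omega^n-1}\,d_{n-1}
=\frac{\sin(\pi(r-2)/q)}{\sin(\pi r/q)}\,d_{n-1}.
\]
Here $r\notin\{0,1,2\}$, because $n\not\equiv0,p,2p\pmod q$. Hence
$d_0=1,d_1,\dots,d_{p-1}$ are positive, and so are their partial sums
$G_{1-p},\dots,G_0$.

Set $G_n=0$ for $p\le n\le q-p$ and extend $G$ with period $q$. By Fourier
inversion, \eqref{eq:hrat} says that $h(k)=G_{kp}/G_0$. This is positive on
$S_\beta$ and zero elsewhere. In \eqref{eq:hrat} the term $l=0$ equals $\rho$. The
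other terms have nonnegative weights, which vanish when $\|l\beta\|<\beta$.
\end{proof}

The next step uses the following theorem of Barnard, Dayawansa, Pearce and
Weinberg \cite{BDPW}. \emph{If a polynomial $\prod_j(1-z/z_j)$ has nonnegative
coefficients, then so does $\prod_{|\arg z_j|>t}(1-z/z_j)$ for every $t\ge0$.} Here
arguments are taken in $(-\pi,\pi]$.

\begin{lemma}\label{lem:tails}
If $X=X^+_\beta$ or $X=X^-_\beta$, then $T_j\in\cB_\beta$ for all $j\ge0$.
\end{lemma}
\begin{proof}
Let reduced fractions $p/q$ tend to $\beta$, strictly from above if $X=X_\beta^+$
and strictly from below if $X=X^-_\beta$. Then $p,q\to\infty$, and for each $i$ the
$i$-th node of $p/q$ is eventually the $i$-th node of $X$.

Let $\Pi_j$ be the product $\Pi$ of Lemma~\ref{lem:rat} without its first $j$
factors. Deleting these factors amounts to removing from $P$ the $j$ conjugate
pairs of zeros of smallest argument. By the theorem just quoted, $\Pi_j$ is the
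Fourier transform of a probability measure on $[-p/q,p/q]$. The $i$-th quotient of
squared sines in $\Pi$ is at most $\pi^2x^2/(4i^2)$, so $\Pi_j\to T_j$ pointwise on
$\RR$ by dominated convergence. Hence $T_j$ is the Fourier transform of a
probability measure $\nu_j$ on $[-\beta,\beta]$.

By \eqref{eq:fejer} and \eqref{eq:hrat}, $\sum_{l\bmod q}\Pi(l)\le q/p$. Fatou's
lemma shows that $T_0$ is summable on $\ZZ$. So is $T_j$, because
$|T_j(k)|\le T_0(k)$ for large $|k|$. Thus $\nu_j$, viewed on $\RR/\ZZ$, has the
continuous density $\hat T_j$. This density is nonnegative and vanishes for
$\|\theta\|>\beta$, hence also for $\|\theta\|=\beta$.
\end{proof}

\begin{proposition}\label{prop:A}
For each $\beta\in(0,1/2)$ there is a unique $\beta$-pseudocrystal $h_\beta$. Its
filling is the number $A(\beta)$ in \eqref{eq:Aintro}. Moreover:
\begin{itemize}
\item[(a)] $A(\beta)\ge\beta$, with equality if and only if $1/\beta\in\ZZ$;
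\item[(b)] $A$ is an increasing homeomorphism of $(0,1/2)$;
\item[(c)] $A(p/q)$ is irrational for every reduced fraction with $p\ge2$.
\end{itemize}
\end{proposition}
\begin{proof}
For irrational $\beta$, take rationals tending to $\beta$. Pass to a subsequence
along which the fillings and spectral measures from Lemma~\ref{lem:rat} converge.
The limit $h$ satisfies the second condition in \eqref{eq:pc}. It vanishes at
$k=\pm1$ and wherever $\|k\beta\|>\beta$, which covers all $k\notin S_\beta$. This
proves existence.

For either choice of $X=X_\beta^\pm$, the equality case of \eqref{eq:quad} with
$f=T_j$ reads
\begin{equation}\label{eq:rec}
1+2\sum_{i\le j}T_j(x_i)\,h(x_i)=\rho\,\hat T_j(0),\qquad j\ge0 .
\end{equation}
The equation for $j=0$ gives $\rho=1/\hat T_0(0)$, which is \eqref{eq:Aintro} when
$X=X_\beta^-$. The others determine $h(x_1),h(x_2),\dots$ in turn, since
$T_j(x_j)>0$. This proves uniqueness.

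(a) We have $h_{1/q}=1_{q\ZZ}$, so $A(1/q)=1/q$. Conversely, equality in
\eqref{eq:fejer} forces $h_\beta$ to vanish unless $k\beta\in\ZZ$. Since
$h_\beta\le1$ then has mean value $\beta$, the number $\beta=p/q$ is rational and
$p/q\le1/q$.

(b) Let $\beta'\to\beta$ from one side, and consider a subsequential limit of the
fillings and spectral measures of $h_{\beta'}$. The limit $h$ satisfies the second
condition in \eqref{eq:pc}, and it vanishes at the positive integers outside the
corresponding set $X^\pm_\beta$. So \eqref{eq:rec} holds for it, and the limiting
filling is $1/\hat T_0(0)=A(\beta)$. Thus $A$ is continuous.

Now let $\beta'<\beta$, and form $T_0$ from $X^-_{\beta'}$. Since
$T_0\in\cB_{\beta'}\subset\cB_\beta$,
\[
A(\beta)/A(\beta')=\sum_kT_0(k)h_\beta(k)\ge1 .
\]
If $\beta=p/q$, then $h_\beta$ is positive on a set of density $(2p-1)/q$, while
the zeros of $T_0$ have density $2\beta'$. So the inequality is strict if
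$(2p-1)/q>2\beta'$. Every interval $(\beta',\beta'')$ contains such a fraction,
hence $A$ is strictly increasing. Its range is $(0,1/2)$ by (a) and the bound
$A\le1/2$.

(c) Suppose that $\rho=A(p/q)$ is rational. In the notation of
Lemma~\ref{lem:rat},
\[
\Pi(l)=\prod_{j=1}^{p-1}
\frac{\zeta^l+\zeta^{-l}-\omega^j-\omega^{-j}}{2-\omega^j-\omega^{-j}} .
\]
The automorphism $\zeta\mapsto\zeta^p$ of $\QQ(\zeta)$ sends $\omega$ to $\zeta$. It
therefore sends $\Pi(l)$ to $\Pi^*(pl)$, where
\[
\Pi^*(l)=\prod_{j=1}^{p-1}\Big(1-\frac{\sin^2(\pi l/q)}{\sin^2(\pi j/q)}\Big).
\]
Applying it to \eqref{eq:hrat} gives $\sum_{l\bmod q}\Pi^*(l)=1/\rho$. All
frequencies $\theta$ of $\Pi^*$ have $\|\theta\|<p/q$, and all those of
$h_{p/q}-\rho$ have $\|\theta\|\ge p/q$. Hence
\[
\sum_{l\bmod q}\Pi^*(l)\,h_{p/q}(l)=\rho\sum_{l\bmod q}\Pi^*(l)=1 .
\]
On the left, the term $l=0$ equals $1$, and the terms with $0<|l|<p$ vanish. For
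$p\le l\le q-p$, the number $\Pi^*(l)$ is nonzero and has sign $(-1)^{p-1}$. So
$h_{p/q}$ vanishes at all these $l$. This is impossible, because
$p\le x_{p-1}<q/2$ and $h_{p/q}(x_{p-1})>0$.
\end{proof}

The sum $\sum_{l\bmod q}\Pi(l)$ is the value found in \cite{BPT} for the Lov\'asz
number of the complement of $K_{q/p}$. Equivalently, $A(p/q)=\vartheta(K_{q/p})/q$.
We will not need this identification.

\subsection{Dual solution}
Fix $m\ge1$ and a paired set $X$, and let $J$ be the number of nodes $x_i\le m$.
Define
\begin{equation}\label{eq:f}
f_X(x)=\sum_{j=1}^Jb_m(x_j)\prod_{i\ge1,\ i\ne j}\frac{1-x^2/x_i^2}{1-x_j^2/x_i^2}.
\end{equation}
Since $b_m(k)=0$ for $k>m$, this function agrees with $b_m$ on all of $X$. If
$J=0$, then $f_X=0\le b_m$.

\begin{lemma}\label{lem:dual}
If $J\ge1$, then $f_X$ is a positive combination of $T_1,\dots,T_J$, and
$f_X(k)<b_m(k)$ for every positive integer $k\notin X$.
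\end{lemma}
\begin{proof}
For integers $k$ we have $b_m(k)=b_m(0)\prod_{n>m}(1-k^2/n^2)$. Let $Z$ be the
infinite set of integers $n>m$ outside $X$. Then
\[
b_m(k)=T_J(k)\,\psi(k^2),\qquad\text{where}\quad
\psi(y)=b_m(0)\prod_{n\in Z}\Big(1-\frac y{n^2}\Big).
\]
For $y<(m+1)^2$, each factor of $\psi$ is positive, affine and decreasing. By the
product rule, $(-1)^r\psi^{(r)}>0$ there for every $r\ge0$. Hence a divided
difference of $\psi$ at $r+1$ points of $[0,m^2]$ is nonzero and has sign $(-1)^r$.
The same holds for $\psi_n(y)=\psi(y)/(1-y/n^2)$, for any $n\in Z$.

Put $y_i=x_i^2$. By \eqref{eq:f}, $f_X(x)=T_J(x)I(x^2)$, where $I$ is the polynomial
of degree less than $J$ that interpolates $\psi$ at $y_1,\dots,y_J$. Newton's
formula, with the nodes taken in decreasing order, gives
\[
f_X=\sum_{j=1}^J(-1)^{J-j}\,\psi[y_j,\dots,y_J]\;y_{j+1}\cdots y_J\;T_j .
\]
All these coefficients are positive.

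For a positive integer $k\notin X$, the remainder formula gives
\[
b_m(k)-f_X(k)=y_1\cdots y_J\;T_0(k)\;(-1)^J\psi[y_1,\dots,y_J,k^2].
\]
By \eqref{eq:T0}, it remains to show that the divided difference has sign
$(-1)^J$. For $k\le m$ this was noted above. For $k>m$ we have $k\in Z$ and
$\psi(y)=-k^{-2}(y-k^2)\psi_k(y)$. Therefore
\[
\psi[y_1,\dots,y_J,k^2]=-k^{-2}\,\psi_k[y_1,\dots,y_J],
\]
which again has sign $(-1)^J$.
\end{proof}

\subsection{Universal optimality}
The two constructions satisfy complementary slackness, and this solves the
relaxation.

\begin{theorem}\label{thm:opt}
Let $0<\rho<1/2$ and $\beta=A^{-1}(\rho)$. For every admissible $v$, the matrices
$g_{ij}=\rho\,h_\beta(i-j)$ are asymptotically optimal for the 2-marginal SDP, and
\[
\ve(\rho)=\sum_m\lambda_m\ve_m(\rho)=2\sum_{k\ge1}v(k)\,\big(h_\beta(k)-\rho\big).
\]
\end{theorem}
\begin{proof}
Fix $m$, and let $f=f_X$ with $X=X_\beta^+$ or $X=X_\beta^-$. By
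Lemmas~\ref{lem:tails} and~\ref{lem:dual}, $f\in\cB_\beta$ and $f\le b_m$ on
$\ZZ\setminus\{0\}$. For any filling $\rho'$ and any $h\in\cH(\rho')$,
Eq.~\eqref{eq:quad} gives
\begin{equation}\label{eq:slack}
\cE_m(h)=\rho'\Big(\hat f(0)-\sum_{k\ne0}b_m(k)\Big)-f(0)
+\sum_{k\ne0}(b_m-f)(k)\,h(k)+\int\hat f\,d\sigma .
\end{equation}
The last two terms are nonnegative. They vanish for $h=h_\beta$ and $\rho'=\rho$,
by \eqref{eq:pc}. Thus $h_\beta$ minimizes every $\cE_m$ over $\cH(\rho)$, and
Lemma~\ref{lem:red} applies.
\end{proof}

\section{Derivative discontinuities}\label{sec:stair}

The dual solution depends on $\beta$ only through a set of integers, and at
rational $\beta$ there are two such sets. This is the source of the staircase.

\begin{theorem}\label{thm:stair}
Let $v$ be admissible with range $R\le\infty$. Then $\ve$ is convex on $(0,1/2)$,
and the measure $\ve''$ is purely atomic. Its atoms are exactly the points
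$A(\beta)$ with $\beta\in(0,1/2)$ rational and $\beta\ge1/(R+1)$.
\end{theorem}
\begin{proof}
The series $\ve=\sum_m\lambda_m\ve_m$ of convex functions converges uniformly, so
$\ve''=\sum_m\lambda_m\ve_m''$ as positive measures. It is therefore enough to
treat $v=b_m$, for which $R=m$. Define
\begin{equation}\label{eq:F}
F(X)=f_X(0)=\sum_{j=1}^Jb_m(x_j)\prod_{i\ne j}\Big(1-\frac{x_j^2}{x_i^2}\Big)^{-1},
\qquad F^\pm(\beta)=F(X^\pm_\beta).
\end{equation}
Since $x_i>i$, the function $F$ is continuous under elementwise convergence of
paired sets. Hence $F^+$ is right-continuous and $F^-$ is left-continuous.

By \eqref{eq:slack}, the graph of $\ve_m$ has supporting lines at $\rho=A(\beta)$
whose values at $0$ are $-F^\pm(\beta)$. Their slopes are
$(\ve_m(\rho)+F^\pm(\beta))/\rho$. Since $A$ is an increasing homeomorphism, these
slopes form a right-continuous and a left-continuous choice of subgradient. So
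they are the one-sided derivatives:
\begin{equation}\label{eq:deriv}
\rho\,\ve_m'(\rho\pm)-\ve_m(\rho)=F^\pm(\beta),\qquad\rho=A(\beta).
\end{equation}
It follows that the measure $\rho\,\ve_m''$ is the image of $dF^+$ under $A$. If
$\beta$ is irrational, then $F^+(\beta)=F^-(\beta)$. If $\beta<1/(m+1)$, then $J=0$
and both vanish. So there are no atoms other than those listed.

Next we show that $dF^+$ is purely atomic. After removing finitely many points,
$(0,1/2)$ splits into intervals on which $X^+_\beta\cap[1,m]$ is constant. On such
an interval, the $j$-th term of \eqref{eq:F} is a constant multiple of
$\exp\Phi_j(\beta)$, where
\[
\Phi_j(\beta)=-\sum_{i>J}\log\Big(1-\frac{x_j^2}{x_i(\beta)^2}\Big).
\]
This is a bounded, uniformly convergent sum of nondecreasing step functions.
Hence $d\Phi_j$ is purely atomic. So is $d(\exp\Phi_j)$, which is dominated by a
multiple of $d\Phi_j$.

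It remains to show that $F^+(\beta)>F^-(\beta)$ for a reduced fraction
$\beta=p/q\ge1/(m+1)$. The set $X^+_\beta$ arises from $X^-_\beta$ by replacing the
node $nq+1$ with $nq-1$ for every $n\ge1$. Make these replacements one at a time,
in order of increasing $n$. All the intermediate sets are paired, and they
converge to $X^+_\beta$. It suffices to prove that each replacement strictly
increases $F$.

Suppose that one replacement turns $X$ into $X'$, by moving the node $x$ to
$x'<x$. The least element of $X'$ is $\lceil1/\beta\rceil-1\le m$, so
Lemma~\ref{lem:dual} applies to $X'$. Let $K=\max(m,x)$, and let $r$ be the number
of nodes of either set in $[1,K]$. Both $f_X(t)$ and $f_{X'}(t)$ are equal to
$\prod_{x_i>K}(1-t^2/x_i^2)$ times a polynomial in $t^2$ of degree less than $r$.
They agree at the $r-1$ common nodes in $[1,K]$. Hence
\[
f_{X'}-f_X=c\,Q,\qquad Q(t)=\prod_{n\in X\cap X'}\Big(1-\frac{t^2}{n^2}\Big),
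\qquad c=F(X')-F(X).
\]
Evaluate at $t=x$. Lemma~\ref{lem:dual} gives $c\,Q(x)=f_{X'}(x)-b_m(x)<0$. On the
other hand, \eqref{eq:T0} for $X'$ gives $(1-x^2/x'^2)\,Q(x)>0$, so $Q(x)<0$.
Therefore $c>0$.
\end{proof}

By Proposition~\ref{prop:A}(c), the only rational atoms have the form $1/q$. The
relaxed energy is thus differentiable at $2/5$, at $3/7$, and at every other
reduced fraction below $1/2$ with numerator at least two.

\section{Exactness and the gain from 3-marginals}\label{sec:three}

The number $\beta$ is the density of the pairs of distances that an optimizer may
use. Once 3-marginals are imposed, each such pair can hold at most one electron.
This leads to the following classification.

\begin{theorem}\label{thm:exact}
Let $v$ be admissible with range $R\le\infty$, and let $0<\rho\le1/2$. If
$1/\rho\in\ZZ$ or $\rho\le1/(R+1)$, then
$\ve(\rho)=\ve^{(3)}(\rho)=\ve^{\rm sce}(\rho)$. Otherwise
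\[
\ve(\rho)<\ve^{(3)}(\rho)\le\ve^{\rm sce}(\rho).
\]
\end{theorem}
\begin{proof}
For $\rho=1/q$, the function $1_{q\ZZ}$ minimizes every $\cE_m$. For $q\ge3$ it is
$h_{1/q}$. For $q=2$ this follows from \eqref{eq:spec} and $\hat b_m(1/2)=0$. The
corresponding matrix $g$ comes from a uniformly random translate of $q\ZZ$, so the
three energies agree by Lemma~\ref{lem:red}. For $\rho\le1/(R+1)$, mix a random
translate of $(R+1)\ZZ$ with the empty configuration. The interaction energy is
then zero, which is optimal in all three problems.

In the remaining case, Proposition~\ref{prop:A} shows that $\beta=A^{-1}(\rho)$
satisfies $1/(R+1)<\beta<\rho$. Choose $m$ with $\lambda_m>0$ and $\beta>1/(m+1)$.
Then $J\ge1$ for $X=X^+_\beta$.

Suppose that $\ve^{(3)}(\rho)=\ve(\rho)$. Apply \eqref{eq:avg} to optimizers $g$ of
the 3-marginal SDP, and let $h\in\cH(\rho)$ be a subsequential limit of $h_g$ as
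$L\to\infty$. The sum $\sum_n\lambda_n(\cE_n(h_g)-\ve_n(\rho))$ has nonnegative
terms and tends to zero. Hence $h$ minimizes $\cE_m$. By \eqref{eq:slack} and the
strict inequality in Lemma~\ref{lem:dual}, $h$ vanishes at every positive integer
outside $X$. In particular, $h(1)=0$.

Averaging \eqref{eq:tri} over the triples $(i,i+k,i+k+1)$ and letting $L\to\infty$
gives
\[
h(k)+h(k+1)\le1+h(1)=1\qquad(k\ge1).
\]
The pairs of adjacent integers that make up $X$ have density $\beta$. So the mean
value of $h$ is at most $\beta$. But this mean value is
$\rho+\sigma(\{0\})>\beta$, a contradiction.
\end{proof}

\begin{remark}\label{rem:paley}
{\rm For general repulsions of finite range, no fixed number $r$ of marginals
rules out irrational discontinuities. This follows from the Lov\'asz number of the
Paley graphs \cite{Lovasz}, as we now show. Let $\ell\equiv1\pmod4$ be a prime with
$\ell\ge4r^2$, and let $\chi$ be its Legendre symbol. Define $h_\pm=1$ on
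$\ell\ZZ$ and $h_\pm=(1\pm\chi)/(\sqrt\ell+1)$ elsewhere. The quadratic Gauss sum
shows that $h_\pm\in\cH(\ell^{-1/2})$. The function $f(k)=(1-|k|/\ell)_+h_-(k)$ is
positive definite, with $f(0)=1$ and $\hat f(0)=\sqrt\ell$.

Take $v=f$ away from $0$. The computation in \eqref{eq:quad}, applied to
\eqref{eq:avg}, bounds the limiting interaction energy per electron below by
$(\sqrt\ell\,\rho-1)_+$. For $\rho\le\ell^{-1/2}$, the feasible point
$g_{ij}=\rho\,h_+(i-j)$ has zero energy. It also has consistent $r$-marginals.
Indeed, identify sites that are congruent modulo $\ell$. Among at most $r$ classes,
occupy exactly $\{i,j\}$ with probability $g_{ij}$, exactly $\{i\}$ with
probability $\rho-\sum_{j\ne i}g_{ij}$, and nothing otherwise. These probabilities
are nonnegative because $\ell\ge4r^2$. Hence the $r$-marginal SDP energy is not
differentiable at $\rho=\ell^{-1/2}$.}
\end{remark}

\section{Kohn-Sham energies}\label{sec:ks}

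\subsection{Persistence of the gaps}
As in \cite{KLLY}, add the hopping matrix with $t_{ij}=1$ for $|i-j|=1$ and
$t_{ij}=0$ otherwise. Let $T_{\rm kin}[\brho]$ be the least hopping energy of a
fermionic state with density $\brho$. The relaxed Kohn-Sham SCE energy is
\[
E_{\rm KS}(N,L)=\min\Big\{T_{\rm kin}[\brho]+E^{\rm sdp}_{\rm sce}[\brho]\ :\
\brho\in[0,1]^L,\ \sum_i\rho_i=N\Big\}.
\]
The density is no longer required to be uniform. For summable $v$, put
$u(\rho)=\ve(\rho)+\rho\sum_{k\ne0}v(k)$. By the proof of Theorem~\ref{thm:opt},
this is the minimum of $\sum_{k\ne0}v(k)h(k)$ over $\cH(\rho)$.

\begin{corollary}\label{cor:ks}
Let $v$ be admissible and summable. If $L\to\infty$ and $N/L\to\rho\in(0,1/2)$, then
\[
\frac{E_{\rm KS}(N,L)}L\ \to\ -\frac2\pi\sin\pi\rho+\rho\,u(\rho).
\]
The derivative of this limit, which is the chemical potential, jumps exactly at
the fillings listed in Theorem~\ref{thm:stair}.
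\end{corollary}
\begin{proof}
For the upper bound, use the uniform density $N/L$. It is the density of the
Slater determinant of the $N$ lowest plane waves on a ring of length $L$, whose
hopping energy is $-(2L/\pi)\sin\pi\rho+o(L)$. The pseudocrystal of filling $N/L$
gives an interaction energy of at most $Nu(N/L)$.

For the lower bound, $T_{\rm kin}[\brho]$ is at least the sum of the $N$ lowest
eigenvalues of $t$, which has the same asymptotics. Let $g$ be feasible for
$\brho$. Repeat $\brho$ and $g$ periodically along $\ZZ$, with $g_{ij}=\rho_i\rho_j$
between different copies, and put $h(k)=N^{-1}\sum_{i=1}^Lg_{i,i+k}$. Then
$h\in\cH(N/L)$. Indeed, $h-N/L$ is the sum of an averaged covariance, as in
\eqref{eq:avg}, and a positive multiple of the autocorrelation of $\rho_i-N/L$.
Hence
\[
Nu(N/L)\le N\sum_{k\ne0}v(k)h(k)\le
\sum_{1\le i\ne j\le L}v_{ij}g_{ij}+\sum_{k\ne0}v(k)\min(|k|,L).
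\]
The last sum is $o(L)$, and $u$ is continuous.
\end{proof}

\subsection{The next-nearest neighbor model}
Let $v(1)\ge4v(2)>0$ and $v(k)=0$ for $k\ge3$. The first model of \cite{KLLY} is
the case $v(1)=U/2$, $v(2)=U/40$.

On $[1/3,1/2]$, the unrelaxed interaction energy per site is the affine function
$2v(2)(3\rho-1)$. The lower bound follows from
$s_1s_2+s_2s_3+s_1s_3\ge s_1+s_2+s_3-1$, and mixtures of the crystals of periods
$2$ and $3$ attain it. So the unrelaxed functional has no derivative discontinuity
inside this interval.

The relaxed functional has a dense set of them. By \eqref{eq:F} and
\eqref{eq:deriv}, for rational $\beta\in(1/3,1/2)$ the chemical potential jumps at
$A(\beta)$ by
\[
v(2)\Bigg[\ \prod_{x\in X^+_\beta,\ x>2}\frac{x^2}{x^2-4}\ -
\prod_{x\in X^-_\beta,\ x>2}\frac{x^2}{x^2-4}\ \Bigg].
\]

For $\beta=2/5$ the filling is $1/\sqrt5$. The optimizer has period $5$, with
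values
\[
\Big(1,\ 0,\ \frac{\sqrt5-1}2,\ \frac{\sqrt5-1}2,\ 0\Big).
\]
Its energy per site is $(1-1/\sqrt5)\,v(2)\approx0.553\,v(2)$, against
$0.683\,v(2)$ for the unrelaxed problem. Among the integers above $2$, the set
$X^\pm_{2/5}$ omits exactly those congruent to $\pm1$ modulo $5$. Since
$\prod_{x\ge3}x^2/(x^2-4)=6$, the charge gap is
\[
6\,v(2)\left[\frac{\Gamma(6/5)^2}{\Gamma(4/5)\Gamma(8/5)}
-\frac{\Gamma(4/5)^2}{\Gamma(2/5)\Gamma(6/5)}\right]\approx0.869\,v(2).
\]
It is present for every $U>0$.

\section{Conclusion}\label{sec:conc}

On a chain with an admissible repulsion, the 2-marginal relaxation is solved by the
extremal functions of Tur\'an's problem. These pseudocrystals use the same
distances as the most uniform arrangement at filling $\beta$, but they hold the
filling $A(\beta)\ge\beta$. The relaxed functional therefore has a devil's
staircase whose steps are at $A(p/q)$. Only the steps at $1/q$ are commensurate
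with the lattice. Apart from the range where the energy vanishes, these fillings
and their particle-hole images are also the only ones at which the relaxation is
exact. The filling $2/3$, used in \cite{KLLY} to study large $L$, is one of them.

Thus an accurate relaxed energy does not imply a correct set of insulating
fillings. The 3-marginal constraints remove all the incommensurate optimizers
found here. We do not know whether they create new irrational steps for admissible
interactions, as they do for the interactions of Remark~\ref{rem:paley}. The
corresponding questions on higher-dimensional lattices are also open.

\end{document}
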